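# Simultaneous Inference over the Choice of Norm in Distributional Nearest Neighbor Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks whether inference with the Distributional Nearest Neighbor (DNN) estimator and its two-scale version (TDNN) remains valid when the norm that defines "nearest" is chosen after seeing the data. Let $k$ be the number of covariates and $m=n/s$ the ratio of sample size to subsampling scale. Over all norms within a fixed factor of the Euclidean norm, the largest error, measured in standard errors, has exact order $1$ for $k\le4$, $\sqrt{\log m}$ for $k=5$, and $m^{1/2-2/(k-1)}$ for $k\ge6$. For $k\le4$, a pivotal Gaussian limit gives intervals that are valid however the norm is chosen. For $k\ge5$, a vanishing perturbation of the Euclidean norm can drive coverage to zero. Applying a small random linear distortion in each subsample restores a pivotal limit in all these dimensions. The results extend to conditional average treatment effects.

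## 1 Introduction

A nearest neighbor estimator needs a distance. Juergens (2024), who develops DNN methods for conditional average treatment effects (CATE), uses the Euclidean norm and remarks that any suitable norm could replace it. In practice, suitability is judged with the data in hand, by rescaling covariates, comparing $\ell_p$ distances, or learning a metric. Can the usual confidence interval, widened by a constant factor, be valid for all norms at once?

The answer is yes for up to four covariates and no from five onward. In the latter case, the auxiliary randomness that Juergens (2024) allows in the kernel, but does not use, provides a repair.

The closest earlier results fix the distance in advance. These include the normal approximation of Demirkaya et al. (2024) and the jackknife and orthogonal inference results of Juergens (2025, 2026). Ritzwoller and Syrgkanis (2024) obtain simultaneity over finitely many points of interest. Armstrong and Kolesár (2018), whose viewpoint we adopt, obtain it over a scalar bandwidth. Hatko (2015) proves consistency of nearest neighbor rules whose norm is chosen independently of the sample. To our knowledge, there is no distribution theory for these estimators that is uniform over all norms in a neighborhood of the Euclidean one.

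Sections 2 and 3 introduce the model and estimators, Section 4 answers the question, Section 5 gives the repair, and Section 6 treats the CATE. Proofs are in the appendices.

### 1.1 Notation

The Euclidean norm is $|\cdot|$. For $L>1$, let $\mathcal N_L$ be the set of all norms $N$ on $\mathbb R^k$ with

$$L^{-1}|v|\le N(v)\le L|v|\quad\text{for all }v.\tag{1.1}$$

This set is compact under the supremum distance on the unit sphere. Weak convergence is denoted by $\rightsquigarrow$. We write $a\lesssim b$ if $a\le Cb$ for all large $n$, and $a\asymp b$ if also $b\lesssim a$. Constants may depend on $k$, $L$ and the distributions involved, but never on $n$ or $N$. Outer expectations are used where needed.

## 2 Setup

The dimension $k\ge2$, the constant $L>1$ and the point of interest $x$ are fixed.

**Assumption 1 (Nonparametric Regression DGP).** *The pairs $(X_i,Y_i)\in\mathbb R^k\times\mathbb R$, $i\le n$, are i.i.d., with $Y=\mu(X)+\varepsilon$, $\mathbb E[\varepsilon\mid X]=0$ and $\operatorname{Var}(\varepsilon\mid X)=\sigma^2(X)$.*

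**Assumption 2 (Technical Assumptions).**

- *$X$ has compact support and a bounded density $f$ with $f(x)>0$.*
- *$f$ and $\mu$ are four times continuously differentiable near $x$.*
- *$Y$ is bounded, and $\sigma^2$ is bounded away from zero and continuous at $x$.*

## 3 DNN and TDNN under a General Norm

Order the observations by $N(X_i-x)$, breaking ties by index, and let $Y^N_{(j)}$ be the response of rank $j$. The DNN estimator averages the nearest neighbor's response over all subsamples of size $s$. By Steele (2009), it equals

$$\tilde\mu^N_s=\binom ns^{-1}\sum_{j=1}^{n-s+1}\binom{n-j}{s-1}Y^N_{(j)}.\tag{3.1}$$

The TDNN estimator of Demirkaya et al. (2024) is $w_1^*\tilde\mu^N_{s_1}+w_2^*\tilde\mu^N_{s_2}$, where $w_1^*=(1-(s_1/s_2)^{-2/k})^{-1}$ and $w_2^*=1-w_1^*$. We write $\widehat\mu^N$ for either estimator, put $s=s_2$ in the two-scale case, and let $m=n/s$.

**Assumption 3 (Subsampling Scales).** *Both $s$ and $m$ tend to infinity. For DNN, $\sqrt m\,s^{-2/k}\to0$. For TDNN, $\sqrt m\,s^{-4/k}\to0$ and $s_1/s_2\to\mathfrak c\in(0,1)$.*

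These are the usual undersmoothing conditions. In both cases $\widehat\mu^N=\sum_jw_jY^N_{(j)}$, with deterministic weights $w_j\approx m^{-1}K(j/m)$, where

$$K(u)=e^{-u}\quad\text{(DNN)},\qquad K(u)=w_1^*\mathfrak c\,e^{-\mathfrak cu}+w_2^*e^{-u}\quad\text{(TDNN)},\tag{3.2}$$

and $w_1^*,w_2^*$ take their limiting values. Given any consistent estimator $\widehat\sigma(x)$ of $\sigma(x)$, the standard error is $\widehat\omega=\widehat\sigma(x)(\sum_jw_j^2)^{1/2}$. It is of order $m^{-1/2}$ and is the same for every norm.

## 4 Simultaneous Inference over Norms

### 4.1 The Cost of Choosing the Norm

Define

$$\rho_k(m)=\begin{cases}1,&k\le4,\\ \sqrt{\log m},&k=5,\\ m^{1/2-2/(k-1)},&k\ge6.\end{cases}\tag{4.1}$$

**Theorem 4.1 (Order of the Largest Error).** *Let Assumptions 1–3 hold.*

*(i) For every $k$,*

$$\mathbb E\sup_{N\in\mathcal N_L}\sqrt m\,|\widehat\mu^N-\mu(x)|\lesssim\rho_k(m).$$

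*(ii) If $k\ge5$ and $L_n=1+m^{-1/k}$, there is $c>0$ such that*

$$\mathbb P\Big(\sup_{N\in\mathcal N_{L_n}}\sqrt m\,\big(\widehat\mu^N-\mu(x)\big)\ge c\,\rho_k(m)\Big)\to1.$$

The same three ranges of dimension appear in least squares estimation of support functions (Gardner, Kiderlen and Milanfar, 2006; Kur, Rakhlin and Guntuboyina, 2020). The common source is the entropy bound of Bronshtein (1976).

That bound does not apply to (3.1) directly, because the estimator is a step function of $N$. Its ranks are counts of points in convex sets, and such counts already fail to satisfy a uniform central limit theorem in dimension three (Dudley, 1982). The proofs show that the DNN weights are sensitive only to an average of these counts over radii. For $k=5$ they also improve on the entropy integral, which would give $\log m$.

### 4.2 A Pivotal Limit for up to Four Covariates

Let $\theta_N$ be the volume of the unit ball of $N$, and let $\mathbb B$ be Gaussian white noise on $\mathbb R^k$. Put

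$$F_N(v)=K\big(\theta_NN(v)^k\big),\qquad\mathbb G(N)=\int F_N\,d\mathbb B.\tag{4.2}$$

Each $\mathbb G(N)$ has variance $\|K\|_2^2=\int_0^\infty K^2$.

**Theorem 4.2 (Functional Limit over Norms).** *Under Assumptions 1–3 with $k\le4$,*

$$\big\{\sqrt m\,(\widehat\mu^N-\mu(x))\big\}_{N\in\mathcal N_L}\rightsquigarrow\sigma(x)\,\mathbb G\quad\text{in }\ell^\infty(\mathcal N_L),$$

*and $\mathbb G$ has continuous paths.*

Let $\mathrm{cv}_\alpha$ be the $1-\alpha$ quantile of $\sup_N|\mathbb G(N)|/\|K\|_2$. It depends only on $\alpha$, $k$, $L$ and $K$.

**Corollary 4.3 (Inference after Choosing the Norm).** *Let Assumptions 1–3 hold.*

*(i) If $k\le4$, then $\mathbb P\big(|\widehat\mu^N-\mu(x)|\le\mathrm{cv}_\alpha\,\widehat\omega\text{ for all }N\in\mathcal N_L\big)\to1-\alpha$.*

*(ii) If $k\le4$ and a data-dependent $\widehat N\in\mathcal N_L$ converges in probability to a fixed norm, then $(\widehat\mu^{\widehat N}-\mu(x))/\widehat\omega$ is asymptotically standard normal.*

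*(iii) If $k\ge5$ and $\widehat N$ maximizes $\widehat\mu^N$ over $\mathcal N_{L_n}$, then $\widehat N$ converges to the Euclidean norm, but $(\widehat\mu^{\widehat N}-\mu(x))/\widehat\omega\to\infty$ in probability.*

Part (ii) requires neither sample splitting nor a rate of convergence. Part (iii) shows that both (i) and (ii) fail in every higher dimension.

## 5 Simultaneous Inference with a Randomized Kernel

Randomly transforming the covariates is an established way to diversify an ensemble (Blaser and Fryzlewicz, 2016). Here it protects inference against the choice of norm.

**Definition 1 (Randomized (T)DNN Estimator).** *Let $\xi$ be a random $k\times k$ matrix, independent of the data, with a fixed bounded Lebesgue density whose support is a compact set of invertible matrices. Put $A=\xi/|\det\xi|^{1/k}$ and $N_A(v)=N(Av)$, and define*

$$\bar\mu^N=\mathbb E_A\big[\widehat\mu^{N_A}\big].\tag{5.1}$$

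This is the infinite ensemble in which each subsample finds its nearest neighbor under a fresh distortion of $N$. The law of $\xi$ may be concentrated in an arbitrarily small fixed neighborhood of the identity.

**Theorem 5.1 (Functional Limit under Randomization).** *Under Assumptions 1–3, for every $k\ge3$,*

$$\big\{\sqrt m\,(\bar\mu^N-\mu(x))\big\}_{N\in\mathcal N_L}\rightsquigarrow\sigma(x)\,\bar{\mathbb G}\quad\text{in }\ell^\infty(\mathcal N_L),\qquad\bar{\mathbb G}(N)=\int\mathbb E_A[F_N(Av)]\,d\mathbb B(v).$$

*The process $\bar{\mathbb G}$ has continuous paths and variances at most $\|K\|_2^2$. Moreover,*

$$\sup_{N\in\mathcal N_L}\mathbb E_A\big[(\widehat\mu^{N_A}-\mu(x))^2\big]=O_p(1/m).\tag{5.2}$$

Corollary 4.3(i) therefore holds for $\bar\mu^N$, with the critical value computed from $\bar{\mathbb G}$. Randomization preserves the two-scale bias correction and does not increase the asymptotic variance.

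By (5.2), the average in (5.1) can be approximated by $n_\xi$ draws made after the norm has been chosen, with error $O_p((mn_\xi)^{-1/2})$. Each draw costs one sort, and any $n_\xi\to\infty$ suffices.

## 6 Heterogeneous Treatment Effects

Suppose now that $Y=\mu_W(X)+\varepsilon$ is bounded, $W\mid X\sim\operatorname{Bern}(\pi(X))$, $\mathbb E[\varepsilon\mid X,W]=0$, and $\pi$ is bounded away from $0$ and $1$. The orthogonal score

$$\Gamma=\mu_1(X)-\mu_0(X)+\Big(\frac W{\pi(X)}-\frac{1-W}{1-\pi(X)}\Big)\big(Y-\mu_W(X)\big)\tag{6.1}$$

has conditional mean $\operatorname{CATE}(X)$. The (T)DNN-DML2 estimator of Juergens (2024), which builds on Chernozhukov et al. (2018), applies the weights $w_j$ to cross-fitted estimates $\widehat\Gamma_i$ of these scores.

**Assumption 4 (First Stage).** *The number of folds is fixed, and the first-stage estimates do not depend on $N$. The estimates $\widehat\mu_w$ are uniformly bounded, and $\widehat\pi$ is uniformly bounded away from $0$ and $1$. Their largest errors $\delta_\mu$ and $\delta_\pi$ on a fixed neighborhood of $x$ satisfy $\delta_\mu+\delta_\pi=o_p(1)$ and $\delta_\mu\delta_\pi=o_p(m^{-1/2})$.*

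**Theorem 6.1 (Choosing the Norm in CATE Estimation).** *Let Assumptions 1–3 hold for $(X,\Gamma)$, together with Assumption 4. Then the results of Sections 4 and 5 hold for the (T)DNN-DML2 estimator, with $\mu=\operatorname{CATE}$ and $\sigma^2(X)=\operatorname{Var}(\Gamma\mid X)$. The bound in Theorem 4.1(i) then holds in probability.*

## 7 Conclusion

With at most four covariates, a pivotal critical value accounts for any choice of norm in $\mathcal N_L$. With five or more, no fixed critical value does so for the ordinary estimators, but one does for their randomized versions. The results concern bounded outcomes, a fixed interior point, and fixed $k$ and $L$. Finite-sample accuracy is not studied here.

## References

Ajtai, M., J. Komlós and G. Tusnády (1984). "On optimal matchings". *Combinatorica* 4, 259–264.

Armstrong, T. B. and M. Kolesár (2018). "A simple adjustment for bandwidth snooping". *Review of Economic Studies* 85, 732–765.

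Beck, J. (1987). "Irregularities of distribution. I". *Acta Mathematica* 159, 1–49.

Blaser, R. and P. Fryzlewicz (2016). "Random rotation ensembles". *Journal of Machine Learning Research* 17(4), 1–26.

Bronshtein, E. M. (1976). "ε-entropy of convex sets and functions". *Siberian Mathematical Journal* 17, 393–398.

Chernozhukov, V. et al. (2018). "Double/debiased machine learning for treatment and structural parameters". *Econometrics Journal* 21, C1–C68.

Delalande, A. and Q. Mérigot (2023). "Quantitative stability of optimal transport maps under variations of the target measure". *Duke Mathematical Journal* 172, 3321–3357.

Demirkaya, E. et al. (2024). "Optimal nonparametric inference with two-scale distributional nearest neighbors". *Journal of the American Statistical Association* 119, 297–307.

Dudley, R. M. (1982). "Empirical and Poisson processes on classes of sets or functions too large for central limit theorems". *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 61, 355–368.

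Gardner, R. J., M. Kiderlen and P. Milanfar (2006). "Convergence of algorithms for reconstructing convex bodies and directional measures". *Annals of Statistics* 34, 1331–1374.

Hatko, S. (2015). *k-Nearest Neighbour Classification of Datasets with a Family of Distances*. arXiv:1512.00001.

Juergens, J. R. (2024). *Simultaneous Inference for Conditional Average Treatment Effects using Distributional Nearest Neighbor Estimation*. Working paper.

Juergens, J. R. (2025). *Jackknife Variance Estimation for Hájek-Dominated Generalized U-Statistics*. arXiv:2509.12356.

Juergens, J. R. (2026). *Orthogonal Inference for Conditional Z-Estimation without Cross-Fitting: A Distributional Nearest-Neighbor Approach*. arXiv:2610.38965.

Kur, G., A. Rakhlin and A. Guntuboyina (2020). *On Suboptimality of Least Squares with Application to Estimation of Convex Bodies*. arXiv:2006.04046.

Ritzwoller, D. M. and V. Syrgkanis (2024). *Uniform Inference for Subsampled Moment Regression*. arXiv:2405.07860.

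Steele, B. M. (2009). "Exact bootstrap k-nearest neighbor learners". *Machine Learning* 74, 235–255.

Stute, W. (1984). "Asymptotic normality of nearest neighbor regression function estimates". *Annals of Statistics* 12, 917–926.

Talagrand, M. (2021). *Upper and Lower Bounds for Stochastic Processes*. 2nd ed. Springer.

## A The (T)DNN Estimator as a Rank Statistic

We replace ranks by their population values, as Stute (1984) does for a fixed ordering. Since the weights sum to one, we may assume $x=0$ and $\mu(0)=0$. Put $d=k-1$ and $r_m=\rho_k(m)/\sqrt m$. For a Lipschitz function $g$ on $[0,\infty)$, let

$$\|g\|_\lambda=\operatorname*{ess\,sup}_{u\ge0}e^{\lambda u}\big(|g(u)|+|g'(u)|\big).$$

**Lemma A.1 (Weights).** *There are functions $K_n$, vanishing on $[s,\infty)$, with $w_j=m^{-1}K_n(j/m)$ and $\|K_n-K\|_\lambda\to0$. Here $\lambda=1/4$ for DNN and $\lambda=\mathfrak c/4$ for TDNN.*

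*Proof.* For DNN, extend the formula for $w_j$ to $j=0$ and interpolate linearly. Pascal's rule gives

$$w_j-w_{j+1}=\frac{s(s-1)}{n(n-1)}\prod_{i=2}^{s-1}\Big(1-\frac{j-1}{n-i}\Big)_+.$$

Hence $|K_n'(u)|\lesssim e^{-u/2}$, and $K_n'(u)\to-e^{-u}$ locally uniformly. Integration gives the claim. For TDNN, rescale and take the linear combination. ∎

Let $V_i=(sf(0))^{1/k}X_i$. Its density is $\phi_n/s$, where $\phi_n$ is uniformly bounded and tends to $1$ locally uniformly. Moreover, $\phi_n\ge1/2$ on $\{|v|^k\le cs\}$ and $\phi_n=0$ outside $\{|v|^k\le Cs\}$. Define

$$\Psi_N(t)=\int_{\{N^k\le t\}}\phi_n(v)\,dv,\qquad U_N(v)=\Psi_N(N(v)^k).$$

For fixed $N$, the variables $U_i=U_N(V_i)$ are uniform on $[0,s]$. The following hold uniformly in $N$:

- $0\le\Psi_N'\lesssim1$;
- $\Psi_N(t)\gtrsim t$ as long as $\Psi_N(t)<s$;
- $\Psi_N'\to\theta_N$ locally uniformly.

Consequently, for a small $\lambda'>0$ and all $g$ vanishing on $[s,\infty)$,

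$$\|g\circ\Psi_N\|_{\lambda'}\lesssim\|g\|_\lambda,\qquad\sup_N\|K_n\circ\Psi_N-K(\theta_N\,\cdot)\|_{\lambda'}\to0.\tag{A.1}$$

Whenever the pairs $(V_i,B_i)$ are i.i.d. and $|B_i|\lesssim1$, define the signed measure

$$\nu_B(F)=\frac1m\sum_i\big(B_iF(V_i)-\mathbb E[B_iF(V_i)]\big).$$

Next, let

$$G_N(u)=\frac1m\#\{i:U_i\le u\},\qquad\Delta_N(u)=G_N(u)-u,\qquad\mathcal D_N=\frac1m+\int_0^s|\Delta_N(u)|e^{-\lambda u}\,du.$$

By Fubini's theorem,

$$\mathcal D_N=m^{-1}+\nu_1(h\circ U_N),\qquad h(u)=\int_{u\wedge s}^s\operatorname{sgn}(\Delta_N(t))e^{-\lambda t}\,dt,\qquad\|h\|_\lambda\lesssim1.\tag{A.2}$$

Finally, define the rank remainder

$$R_N(g)=\frac1m\sum_jY^N_{(j)}\big[g(j/m)-g(U_{(j)})\big].$$

**Lemma A.2 (Rank Remainder).** *For every sample and every norm,*

$$\frac1m\sum_j|g(j/m)-g(U_{(j)})|\lesssim\|g\|_\lambda\mathcal D_N.$$

*In addition, $\sup_N\mathbb E[\mathcal D_N^2]\lesssim1/m$.*

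*Proof.* The $j$th summand is at most $\int_0^s|g'(u)|\,|\mathbb 1\{j/m\le u\}-\mathbb 1\{U_{(j)}\le u\}|\,du$. Both indicators select initial segments of the indices, so their absolute differences sum to $|\lfloor mu\rfloor-mG_N(u)|$. This proves the first claim, also in the presence of ties. The second follows from $\mathbb E[\Delta_N(u)^2]\le u/m$. ∎

**Lemma A.3 (Bias).** $\sup_N|\mathbb E\widehat\mu^N|=o(m^{-1/2})$.

*Proof.* Balls are centrally symmetric, so odd Taylor terms integrate to zero over them. Uniformly in $N$, as $t\to0$,

$$\mathbb P(N(X)\le t)=\theta_Nf(0)t^k(1+O(t^2)),\qquad\mathbb E[Y\mathbb 1\{N(X)\le t\}]=b_Nt^{k+2}+O(t^{k+4}),$$

with $b_N$ bounded. As a function of the ball's probability $p\in[0,1]$, the second expectation is therefore $\Phi_N(p)=b_N'p^{1+2/k}+O(p^{1+4/k})$. A beta integral, together with $1+2/k\ge4/k$, gives

$$\mathbb E\tilde\mu^N_s=s(s-1)\int_0^1(1-p)^{s-2}\Phi_N(p)\,dp=b_N''s^{-2/k}+O(s^{-4/k}),$$

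with $b_N''$ bounded and independent of $s$. The TDNN weights cancel the leading term for every $N$. Now apply Assumption 3. ∎

Uniformly in $N$, we thus have

$$\widehat\mu^N=\nu_Y(K_n\circ U_N)+R_N(K_n)-\mathbb ER_N(K_n)+o(m^{-1/2}).\tag{A.3}$$

## B Useful Results

**Lemma B.1 (Bronshtein (1976)).** *A uniformly bounded, uniformly Lipschitz family of convex functions on $[-1,1]^d$ can be covered by $\exp(C\epsilon^{-d/2})$ supremum-norm balls of radius $\epsilon$.*

**Lemma B.2 (Talagrand (2021), Section 4.1, Ellipsoid Theorem).** *An ellipsoid in a Hilbert space with semi-axes $a_i\le Ci^{-1/2}$ has partitions $\mathcal A_j$, $j\ge0$, into at most $2^{2^j}$ cells such that $\sup_t\sum_j2^j\operatorname{diam}(\mathcal A_j(t))^2\lesssim C^2$. Here $\mathcal A_j(t)$ is the cell containing $t$.*

In the next lemma, distances between norms are taken on the boundary of $[-1,1]^k$. The comparison step is a Fenchel–Young argument of the kind used for transport potentials by Delalande and Mérigot (2023).

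**Lemma B.3 (Approximating Norms).** *For each $j\ge0$ there is a map $N\mapsto N_j$ from $\mathcal N_L$ to itself, taking at most $\exp(C2^j)$ values, with $\|N-N_j\|_\infty\lesssim2^{-2j/d}$. If $k=5$, the maps can be chosen so that also $\sum_j2^j\|N-N_j\|_2^2\lesssim1$.*

*Proof.* Fixing one coordinate at $\pm1$ turns $N$ into a convex $L$-Lipschitz function $q$ on $\mathbb R^d$. Lemma B.1, applied to each face, gives partitions of $\mathcal N_L$ that prove the first claim.

For the second, consider the Moreau envelope $e_q(z)=\min_y\{q(y)+|z-y|^2/2\}$. The minimizer $p_q(z)$ and the gradient $\nabla e_q(z)=z-p_q(z)$ are both 1-Lipschitz. Every $y$ equals $p_q(z)$ for $z\in y+\partial q(y)$. For such $z$ we have $|z-y|\le L$ and, for any other $\tilde q$,

$$e_q(z)-e_{\tilde q}(z)\ge q(y)-\tilde q(y).$$

With $Q=[-1,1]^d$ and $Q'=[-1-L,1+L]^d$, it follows that

$$\{y\in Q:q-\tilde q>t\}\subset p_q\big(\{z\in Q':e_q-e_{\tilde q}>t\}\big).$$

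A 1-Lipschitz map does not increase volume. Exchanging $q$ and $\tilde q$ and integrating over $t$ gives

$$\|q-\tilde q\|_{L^2(Q)}\le\|e_q-e_{\tilde q}\|_{L^2(Q')}.$$

Multiply the envelopes by a fixed smooth cutoff equal to one on $Q'$. They then lie in a bounded subset of a periodic Sobolev space $H^2$. For $d=4$, such a set is contained in an $L^2$ ellipsoid with semi-axes of order $i^{-1/2}$. Pull the partitions of Lemma B.2 back to $\mathcal N_L$, intersect them over the faces and with the earlier partitions, and choose one norm from each cell. ∎

**Lemma B.4 (Maximal Inequality).** *Let $\mathcal F=\{g(N(\cdot)^k):N\in\mathcal N_L,\ \|g\|_{\lambda'}\le1\}$.*

*(i) $\mathbb E\sup_{F\in\mathcal F}|\nu_B(F)|\lesssim r_m$.*

*(ii) If $k\le4$, then*

$$\mathbb E\sup\big\{|\nu_B(F-\tilde F)|:F,\tilde F\in\mathcal F,\ \|F-\tilde F\|_\infty\le\delta\big\}\lesssim\delta^{1/8}m^{-1/2}.$$

*Proof.* Let $\operatorname{dist}(g,\tilde g)=\sup_ue^{\lambda'u/2}|g(u)-\tilde g(u)|$. As functions of $t=e^{-\lambda'u/2}\in(0,1]$, the functions $g(u)/t$ are uniformly bounded and Lipschitz. So there are approximations $g_j$, taking $\exp(C2^j)$ values, with $\operatorname{dist}(g,g_j)\le2^{-j}$. For a small $c>0$,

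$$|g(N(v)^k)-\tilde g(\tilde N(v)^k)|\lesssim e^{-2c|v|^k}\Big(|N-\tilde N|(v/|v|_\infty)+\operatorname{dist}(g,\tilde g)\Big).\tag{B.1}$$

(i) Put $F_j=g_j(N_j^k)$, $F_{-1}=0$ and $J=\lfloor\log_2m\rfloor$. There are at most $\exp(C2^j)$ differences $F_j-F_{j-1}$. By Bernstein's inequality and a union bound, for $t\ge1$ and with probability at least $1-Ce^{-t}$, all of them satisfy

$$|\nu_B(F_j-F_{j-1})|\lesssim t\Big(\sqrt{2^j/m}\;\|F_j-F_{j-1}\|_{L^2(\mathbb R^k)}+(2^j/m)\|F_j-F_{j-1}\|_\infty\Big).$$

Sum over $j\le J$. By (B.1), the first terms contribute at most a constant times

$$m^{-1/2}\Big(1+\sum_{j\le J}2^{j/2}\|N-N_j\|_2\Big)\lesssim r_m.$$

For $k\ne5$, the last step bounds a geometric series. For $k=5$, it is the Cauchy–Schwarz inequality combined with Lemma B.3. The second terms contribute $O(m^{-2/d}+J/m)=O(r_m)$. Finally,

$$|\nu_B(F-F_J)|\lesssim(m^{-2/d}+m^{-1})\Big(1+\frac1m\sum_ie^{-2c|V_i|^k}\Big),$$

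and the last factor has bounded mean.

(ii) Let $\|F\|_*=\sup_ve^{c|v|^k}|F(v)|$. For $k\le4$, (B.1) shows that $\mathcal F$ has metric entropy $O(\epsilon^{-3/2})$ in this norm. It also shows that $\|F-\tilde F\|_\infty\le\delta$ implies $\|F-\tilde F\|_*\lesssim\sqrt\delta$. Given the data, the symmetrized version of $\sqrt m\,\nu_B$ is sub-Gaussian for a multiple of $\|\cdot\|_*(m^{-1}\sum_ie^{-2c|V_i|^k})^{1/2}$. Dudley's entropy bound gives a multiple of $\int_0^{C\sqrt\delta}\epsilon^{-3/4}d\epsilon\lesssim\delta^{1/8}$. ∎

By (A.1), (A.2) and part (i), for every $k$ and every fixed $T$,

$$\mathbb E\sup_N\mathcal D_N\lesssim r_m,\qquad\Delta^*:=\sup_N\sup_{u\le2T}|\Delta_N(u)|=o_p(1).\tag{B.2}$$

The second statement follows from the first because $G_N$ is monotone: a deviation of size $\epsilon$ remains at least $\epsilon/2$ on an interval of length $\epsilon/2$.

## C Proofs for Results in Section 4

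### C.1 Proof of Theorem 4.1

Part (i) follows from (A.3). The linear term is bounded by (A.1) and Lemma B.4(i), and the remainder by Lemma A.2 and (B.2).

For part (ii), let $M_n=\sqrt m\sup_{N\in\mathcal N_{L_n}}\widehat\mu^N$. We show that $\operatorname{Var}(M_n)\lesssim1$ and $\mathbb EM_n\gtrsim\rho_k(m)$. Chebyshev's inequality then gives the claim.

**Step 1: Variance.** Replace observation $1$ by an independent copy. Under a given norm, let $a$ and $b$ be the ranks of the old and new observation. The other ranks change by at most one, and only between $a$ and $b$. By Lemma A.1, the estimator changes by $O(m^{-1}e^{-\lambda\min(a,b)/m})$.

For every norm, $a\ge\ell:=\#\{i\ge2:|V_i|<|V_1|/L^2\}$. Given $V_1$, the count $\ell$ is binomial with mean $\gtrsim m|V_1|^k$. Hence $\mathbb Ee^{-2\lambda\ell/m}\le\mathbb Ee^{-c|V_1|^k}\lesssim1/s$. The same argument applies to $b$. The Efron–Stein inequality gives $\operatorname{Var}(M_n)\lesssim m\cdot n\cdot m^{-2}s^{-1}=1$.

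**Step 2: Reduction to random signs.** Let $\zeta_i$ be independent fair signs, and let $w_i^N$ be the weight of observation $i$. For a small $c_0>0$ and all $t$,

$$\mathbb E\big[|\varepsilon_i-t|\bigm|X_i\big]\ge\max\big(|t|,\ \mathbb E[|\varepsilon_i|\mid X_i]-|t|\big)\ge\max(|t|,c_0)=\mathbb E|c_0\zeta_i-t|.$$

So $\varepsilon_i$ conditionally dominates $c_0\zeta_i$ in convex order. Since $M_n$ is convex in the errors,

$$\mathbb EM_n\ge\sqrt m\;\mathbb E\sup_{N\in\mathcal N_{L_n}}\sum_iw_i^N\big(\mu(X_i)+c_0\zeta_i\big).\tag{C.1}$$

**Step 3: Perturbing the Euclidean norm.** Let $\theta$ be the volume of the Euclidean unit ball. Put $y(v)=(v_1,\dots,v_d)/v_k$, $y_i=y(V_i)$, $u_i=\theta|V_i|^k$ and $a(u)=-uK'(u)$. For $H\in C_c^\infty((0,1)^d)$, define

$$N_H(v)=|v|\,\big(1+H(y(v))\big)^{-1/k},$$

with $N_H(v)=|v|$ when $v_k=0$. This function is even and homogeneous. At a unit vector, its Hessian vanishes radially and equals the identity plus $O(\|H\|_{C^2})$ on the tangent space. It is therefore a norm whenever $|\nabla^2H|\le2\gamma$, for a small constant $\gamma$.

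Step 4 constructs a random $H$ with this Hessian bound and three further properties:

- (a) $H$ is independent of $(X_1,\dots,X_n)$, although it depends on the signs.
- (b) $\|H\|_\infty\lesssim m^{-1/3}$ if $d=4$, and $\|H\|_\infty\lesssim m^{-2/d}$ if $d\ge5$.
- (c) $\mathbb E\big[m^{-1}\sum_i\zeta_ia(u_i)H(y_i)\big]\gtrsim r_m$.

By (b), $N_H\in\mathcal N_{L_n}$ for large $n$, and $\|H\|_\infty^2=o(r_m)$. Evaluate (C.1) at $N_H$. By (a) and Lemma A.3, the term involving $\mu$ has mean $o(m^{-1/2})$.

By (a) and Lemma A.2, replacing $w_i^{N_H}$ by $m^{-1}K_n(U_{N_H}(V_i))$ in the other term costs $O(m^{-1/2})=o(r_m)$ in mean. By (A.1), Lemma B.4(i) and $\theta_{N_H}\to\theta$, a further cost of $o(r_m)$ replaces $K_n(U_{N_H}(V_i))$ by

$$K\Big(\frac{u_i}{1+H(y_i)}\Big)=K(u_i)+a(u_i)H(y_i)+O\big(\|H\|_\infty^2e^{-cu_i}\big).$$

Since $\mathbb E[\zeta_iK(u_i)]=0$, property (c) gives $\mathbb EM_n\gtrsim\rho_k(m)$.

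**Step 4: Construction of $H$.** Since $\int K=1$ and $K(\infty)=0$, there is a compact interval $I\subset(0,\infty)$ of positive length on which $a$ is bounded below by a positive constant. For a dyadic cube of side $2^{-j}$ in $[0,1]^d$, the number of observations with $u_i\in I$ and $y_i$ in the cube is binomial with mean $\asymp m2^{-dj}$.

Split each dyadic cube $Q$ into halves $Q^+$ and $Q^-$ along the first coordinate. Fix a smooth $\psi$ with $0\le\psi\le1$ that is supported in the interior of the positive half of the unit cube and equals one on a dyadic cube of side $1/8$. Let $\psi_Q$ be its rescaling to $Q$. Below, the sign of zero is decided by an independent coin.

*Case $d\ge5$.* Choose $j$ with $2^{dj}\asymp m$. Over the cubes of side $2^{-j}$, put

$$H=\delta4^{-j}\sum_Q\eta_Q\psi_Q,\qquad\eta_Q=\operatorname{sgn}\sum_i\zeta_ia(u_i)\psi_Q(y_i),$$

where $\delta$ is a small constant. Given the covariates, the $\eta_Q$ are independent fair signs, so (a) holds. Property (b) and the Hessian bound are immediate.

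With probability bounded below, a given cube has an observation with $u_i\in I$ and $\psi_Q(y_i)=1$. The sum defining $\eta_Q$ thus has expected absolute value $\gtrsim1$. The expectation in (c) is therefore $\gtrsim m^{-1}2^{dj}4^{-j}\asymp r_m$.

*Case $d=4$.* We use a stopped multiscale construction in the manner of Ajtai, Komlós and Tusnády (1984). Let

$$\mathcal J=\{j:m^{2/3}\le2^{4j}\le m^{3/4}\},\qquad J=\max\mathcal J,\qquad\delta=\epsilon|\mathcal J|^{-1/2},$$

where $\epsilon$ is a small constant. Note that $|\mathcal J|\asymp\log m$.

By a Chernoff bound, with probability tending to one, every cube of side $2^{-J-3}$ contains at least $\lfloor cm2^{-4J}\rfloor$ observations with $u_i\in I$. On this event, select exactly that many from each cube and call them active. A cube $Q$ of generation $j\in\mathcal J$ then has $n_Q\asymp m2^{-4j}$ active observations, half of them in $Q^+$.

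Let $S_Q$ be the sum of the active signs in $Q^+$ minus the sum in $Q^-$, and put $\eta_Q=\operatorname{sgn}S_Q$. Off the event, let all $\eta_Q$ be independent coins, which contribute zero to (c).

Exchanging the active signs of $Q^+$ and $Q^-$ and reversing the coin of $Q$ preserves the conditional law. It reverses $\eta_Q$ and fixes every other $\eta_{Q'}$ of generation at most $j$. Hence, given the covariates, the $\eta_Q$ are independent fair signs.

Write $j(Q)$ for the generation of $Q$. With all sums restricted to generations in $\mathcal J$, define

$$H_l=\delta\sum_{j(Q)<l}4^{-j(Q)}\eta_Q\psi_Q,\qquad H=\delta\sum_Q4^{-j(Q)}\chi_Q\eta_Q\psi_Q.$$

Here $\chi_Q=1$ if $\sup_{Q'}|\nabla^2H_{j(Q')}|\le\gamma$ for every dyadic $Q'\supseteq Q$ with $j(Q')\in\mathcal J$, and $\chi_Q=0$ otherwise. Thus $\chi_Q$ depends only on the signs of the strict ancestors of $Q$. The stopping rule gives $|\nabla^2H|\le\gamma+C\delta\le2\gamma$. Properties (a) and (b) also hold.

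On a cube of generation $l$, the matrix $\nabla^2H_l$ oscillates by $O(\delta)$. So $\chi_Q=0$ forces the martingale $(\nabla^2H_l)_l$, evaluated at the center of $Q$, to exceed $\gamma/2$ in norm. Doob's inequality gives $\mathbb P(\chi_Q=0)\le C\epsilon^2/\gamma^2$.

Now condition on covariates in the good event. For small $\epsilon$, the Khintchine and Cauchy–Schwarz inequalities give

$$\mathbb E[\chi_Q|S_Q|]\ge\sqrt{n_Q/2}-\sqrt{n_Q\,\mathbb P(\chi_Q=0)}\ge\sqrt{n_Q}/2.$$

By exchangeability within each half and the exchange of halves above, $\mathbb E[\zeta_i\chi_Q\eta_Q]=\mathbb E[\chi_Q|S_Q|]/n_Q$ for each active $i$ in $Q^+$. For inactive $i$, this expectation is zero. The function $\psi_Q$ is nonnegative, vanishes outside $Q^+$, and equals one at a fixed fraction of the active observations in $Q$. The expectation in (c) is therefore at least a constant times

$$\frac\delta m\sum_{j\in\mathcal J}4^{-j}\,2^{4j}\sqrt{m2^{-4j}}=\frac{\delta|\mathcal J|}{\sqrt m}\asymp r_m.\qquad∎$$

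### C.2 Proof of Theorem 4.2

Lemma A.2 and (B.2) bound the remainder by $O_p(m^{-1/2})$. The main task is to improve this to

$$\sup_N|R_N(K_n)|=o_p(m^{-1/2}).\tag{C.2}$$

The function $K$ can be approximated in $\|\cdot\|_\lambda$ by smooth functions of bounded support. By Lemmas A.1 and A.2 and (B.2), it suffices to prove (C.2) with $K_n$ replaced by a fixed $g\in C^2$ that vanishes on $[T,\infty)$.

Fix $b\in(0,1)$, set $\Delta_N=0$ on the negative axis, and define

$$\bar\Delta_N(u)=\frac1b\int_{u-b}^u\Delta_N(t)\,dt,\qquad\Lambda_N(u)=u+\bar\Delta_N(u\wedge2T).$$

Then $\Lambda_N(0)=0$, $|\Lambda_N(u)-u|\le\Delta^*$ and $|\Lambda_N'-1|\le2\Delta^*/b$. By (B.2), with probability tending to one, every $\Lambda_N$ is increasing with slope at most $2$, and every $g_N:=g\circ\Lambda_N-g$ is supported in $[0,2T]$. Also, $\sup_N\|g_N\|_\lambda=o_p(1)$. Split the remainder as

$$R_N(g)=\frac1m\sum_iY_ig_N(U_i)+\frac1m\sum_jY^N_{(j)}\big[g(j/m)-g(\Lambda_N(U_{(j)}))\big].\tag{C.3}$$

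The centered part of the first sum is $\nu_Y(g_N\circ U_N)$. It is uniformly $o_p(m^{-1/2})$ by (A.1) and Lemma B.4(i). Since $\mu(X)\to0$ uniformly on $\{U_N(V)\le2T\}$, the centering is at most $o(1)\int|g_N|\lesssim o(1)\mathcal D_N$. This is also uniformly $o_p(m^{-1/2})$.

For the second sum, repeat the proof of Lemma A.2 and substitute $t=\Lambda_N(u)$. Its absolute value is at most a constant times

$$\frac1m+\int_0^T|G_N(\Lambda_N^{-1}(t))-t|\,dt\ \lesssim\ \frac1m+\int_0^{2T}|\Delta_N-\bar\Delta_N|\,du.$$

Let

$$Z(u)=\int_{u\wedge2T}^{2T}\operatorname{sgn}(\Delta_N-\bar\Delta_N)(t)\,dt,\qquad h(u)=Z(u)-\frac1b\int_0^bZ(u+t)\,dt.$$

By Fubini's theorem, $\int_0^{2T}|\Delta_N-\bar\Delta_N|=\nu_1(h\circ U_N)$. The function $h$ is supported in $[0,2T]$ and satisfies $|h'|\le2$ and $|h|\le b$. Lemma B.4(ii) bounds the expected supremum over $N$ by $Cb^{1/8}m^{-1/2}$, with $C$ independent of $b$. Letting $n\to\infty$ and then $b\to0$ proves (C.2).

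By Lemma A.2, $\sqrt m\,R_N(K_n)$ is bounded in $L^2$ uniformly in $N$. So (C.2) also gives $\sup_N|\mathbb ER_N(K_n)|=o(m^{-1/2})$. Combining (A.3), (A.1) and Lemma B.4(i),

$$\sup_N|\widehat\mu^N-\nu_Y(F_N)|=o_p(m^{-1/2}).$$

The process $\sqrt m\,\nu_Y(F_N)$ is a sum of independent centered terms of size $O(m^{-1/2})$, and its covariances converge to $\sigma^2(0)\int F_NF_{N'}$. Lindeberg's theorem gives finite-dimensional convergence. Since $\|F_N-F_{N'}\|_\infty\lesssim\|N-N'\|_\infty$, Lemma B.4(ii) gives asymptotic equicontinuity. ∎

### C.3 Proof of Corollary 4.3

Lemma A.1 gives $\sqrt m\,\widehat\omega\to\sigma(x)\|K\|_2$ in probability. The supremum norm of a nonzero centered continuous Gaussian process has a continuous distribution, so Theorem 4.2 implies (i). Part (ii) follows from asymptotic equicontinuity. Part (iii) follows from Theorem 4.1(ii), and the maximizer exists because $\widehat\mu^N$ takes finitely many values. ∎

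## D Proofs for Results in Section 5

Averaging a discrepancy over a group of transformations is a classical device (Beck, 1987). Here it helps because a random linear map gives any two linearly independent vectors a joint density.

**Lemma D.1 (Two-Point Averaging).** *Let $k\ge3$ and $c>0$, and let $(V_i,B_i,B_i')$ be i.i.d. with bounded $B_i,B_i'$. Then*

$$\mathbb E\sup_h\Big|\mathbb E_A\iint h(Av,Av')\,\nu_B(dv)\,\nu_{B'}(dv')\Big|\lesssim\frac1m,$$

*where the supremum runs over all Borel $h$ with $|h(z,z')|\le e^{-c(|z|^k+|z'|^k)}$.*

*Proof.* Let $|v\wedge v'|$ be the area of the parallelogram spanned by $v$ and $v'$. We first show that, when this area is positive, $(Av,Av')$ has a density with

$$p(z,z'\mid v,v')\lesssim|z\wedge z'|^{-k}.\tag{D.1}$$

Consider the map that divides the first two columns of an invertible matrix by $|\det|^{1/k}$. It raises the absolute determinant to the power $1-2/k>0$, so it is a diffeomorphism of the invertible matrices. Applying it to $\xi O$ shows that the first two columns of $AO$ have a bounded joint density, uniformly over orthogonal $O$.

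Write $(v,v')$ as the first two columns of such an $O$ multiplied by a $2\times2$ matrix of absolute determinant $|v\wedge v'|$. Changing variables gives $p\lesssim|v\wedge v'|^{-k}$. Since $|Av\wedge Av'|\asymp|v\wedge v'|$, (D.1) follows.

Because $A$ preserves volume, $\iint p(z,z'\mid v,v')\,dv\,dv'=1$ for almost every $(z,z')$. With (D.1), this yields

$$\mathbb E\big[p(z,z'\mid V_1,V_2)^2\big]\lesssim s^{-2}|z\wedge z'|^{-k}.\tag{D.2}$$

Expand $\nu_B\otimes\nu_{B'}$ as a sum over pairs $(i,j)$. By the envelope condition, the terms with $i=j$ contribute $O(n/(sm^2))=O(1/m)$ to the expected supremum. For every $h$, the remaining terms are bounded by

$$\iint e^{-c(|z|^k+|z'|^k)}\Big|\frac1{m^2}\sum_{i\ne j}T_{ij}(z,z')\Big|\,dz\,dz',$$

where $T_{ij}$ is $B_iB_j'\,p(z,z'\mid V_i,V_j)$ centered in both observations. The $T_{ij}$ are uncorrelated across distinct unordered pairs. By (D.2), the absolute value in the integrand has mean $O(m^{-1}|z\wedge z'|^{-k/2})$.

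Finally, $|z\wedge z'|=|z|\,|z'_\perp|$, where $z'_\perp\in\mathbb R^{k-1}$ is the component of $z'$ orthogonal to $z$. The integral converges because $k/2<k-1$. ∎

**Proof of Theorem 5.1.** All the norms $N_A$ lie in one class $\mathcal N_{L'}$, to which Appendices A and B apply. Also, $\theta_{N_A}=\theta_N$.

*Step 1: Second moments.* By Fubini's theorem and the Cauchy–Schwarz inequality,

$$\sup_{\|g\|_{\lambda'}\le1}\nu_B\big(g(N_A^k)\big)^2\lesssim\int_0^\infty\nu_B\big(\mathbb 1\{N_A^k\le t\}\big)^2e^{-\lambda't}\,dt.$$

The right side is the double integral of Lemma D.1 with $h(z,z')=e^{-\lambda'\max(N(z),N(z'))^k}/\lambda'$. Using also (A.1) and (A.2),

$$\mathbb E\sup_N\mathbb E_A\sup_{\|g\|_{\lambda'}\le1}\nu_B\big(g(N_A^k)\big)^2\lesssim\frac1m,\qquad\mathbb E\sup_N\mathbb E_A\mathcal D_{N_A}^2\lesssim\frac1m.\tag{D.3}$$

Together with (A.3) and Lemma A.2, this proves (5.2).

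*Step 2: The remainder.* We claim that $\sup_N|\mathbb E_AR_{N_A}(K_n)|=o_p(m^{-1/2})$. By (D.3), we may again replace $K_n$ by a fixed $g\in C^2$ that vanishes on $[T,\infty)$.

Almost surely, the $V_i$ are pairwise linearly independent. Then, for every $N$, the distances $N(AV_i)$ are distinct for almost every $A$. Put $U_i=U_{N_A}(V_i)$. When $U_i\le2T$, the rank of observation $i$ divided by $m$ equals $U_i+\Delta_{N_A}(U_i)$. On the event $\Delta^*<T$, no other observation contributes to $R_{N_A}(g)$.

On the same event, Lemma A.2 applied to $(3T-u)_+$ gives

$$\frac1m\sum_{i:\,U_i\le2T}|\Delta_{N_A}(U_i)|\lesssim\mathcal D_{N_A}.$$

The mean value theorem, (B.2) and the convergence $\Psi_{N_A}(t)\to\theta_Nt$ now give

$$R_{N_A}(g)=\frac1m\sum_iY_i\,g'\big(\theta_NN(AV_i)^k\big)\Delta_{N_A}(U_i)+o_p(1)\mathcal D_{N_A},$$

with $o_p(1)$ uniform in $N$ and $A$. Replacing $m^{-1}\sum_iY_i\delta_{V_i}$ by $\nu_Y$ costs a further $o(1)\mathcal D_{N_A}$, as in the treatment of (C.3). What remains is

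$$\iint h(Av,Av')\,\nu_Y(dv)\,\nu_1(dv'),\qquad h(z,z')=g'\big(\theta_NN(z)^k\big)\mathbb 1\{N(z')\le N(z)\}.$$

This $h$ is bounded and has bounded support, uniformly in $N$. By Lemma D.1, the average of the double integral over $A$ is uniformly $O_p(1/m)$. The error terms are controlled by (D.3), which proves the claim. As in Section C.2, the $L^2$ bound makes the expectation of the remainder negligible too.

*Step 3: The limit.* Let $\bar F_N(v)=\mathbb E_AF_N(Av)$. By (A.3), (A.1), (D.3) and Step 2,

$$\sup_N|\bar\mu^N-\nu_Y(\bar F_N)|=o_p(m^{-1/2}).$$

Lindeberg's theorem gives finite-dimensional convergence. If $\|N-N'\|_\infty\le\delta$, then $|F_N-F_{N'}|(z)\lesssim\delta e^{-c|z|^k}$. Jensen's inequality and Lemma D.1, applied to $(F_N-F_{N'})\otimes(F_N-F_{N'})$, give

$$\mathbb E\sup_{\|N-N'\|_\infty\le\delta}m\,\nu_Y(\bar F_N-\bar F_{N'})^2\lesssim\delta^2.$$

This is asymptotic equicontinuity. Finally, Jensen's inequality and $|\det A|=1$ give $\int\bar F_N^2\le\int F_N^2=\|K\|_2^2$. ∎

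## E Proofs for Results in Section 6

**Proof of Theorem 6.1.** The previous results apply to the oracle scores $\Gamma_i$, so it remains to bound $\sum_iw_i^N(\widehat\Gamma_i-\Gamma_i)$.

With probability tending to one, every observation outside the neighborhood in Assumption 4 has rank at least $cn$ under every norm considered. The total absolute weight of these observations is $O(e^{-\lambda cs})$, which is $o(m^{-1/2})$ by Assumption 3.

Let $B_i=\widehat\Gamma_i-\Gamma_i$ inside the neighborhood and $B_i=0$ outside it. Then $|B_i|\lesssim\delta_\mu+\delta_\pi$. By Lemma A.2, replacing $w_i^N$ by $m^{-1}K_n(U_N(V_i))$ costs $O((\delta_\mu+\delta_\pi)\mathcal D_N)$.

Now fix a fold and condition on the others. Within the fold, the pairs $(V_i,B_i)$ are i.i.d. On the neighborhood,

$$\mathbb E[B_i\mid X_i]=(\widehat\pi-\pi)\Big(\frac{\widehat\mu_1-\mu_1}{\widehat\pi}+\frac{\widehat\mu_0-\mu_0}{1-\widehat\pi}\Big)(X_i)=O(\delta_\mu\delta_\pi).$$

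The mean of the linear term is therefore $o_p(m^{-1/2})$. Lemmas B.4 and D.1 hold, with the same proofs, for sums over one fold. Lemma B.4(i) and (B.2) then show that the feasible and oracle estimators differ by $o_p(r_m)$, uniformly in $N$. This transfers the results of Section 4.

Using (D.3) instead shows that their difference under $N_A$ is $o_p(m^{-1/2})$ in mean square over $A$, uniformly in $N$. This transfers Theorem 5.1. ∎
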